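# Learning from Informant: Consistency Restores the Vacillatory Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner receiving positive and negative information, an *informant*, is known to gain nothing from being allowed to vacillate between finitely many correct hypotheses. We ask whether this remains true under learning restrictions.

For *consistent* learners it does not: $b+1$ final hypotheses are more powerful than $b$, for every $b$.

More generally, we settle the question for every combination of the ten restrictions considered by Aschenbach, Kötzing and Seidel. The vacillatory hierarchy is strict at every level for exactly six combinations, and collapses completely for all others.

We also show that consistent explanatory learners can be made conservative and strongly decisive. We then determine all pairwise relations between the restrictions for consistent learners, at all vacillation numbers.

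## 1. Introduction

*Inductive inference* studies algorithms that try to find a description of a formal language from a growing supply of examples. In *learning from informant*, which goes back to Gold [Gol67], every natural number is eventually presented together with a label saying whether it belongs to the target. After each example the learner conjectures a program enumerating a language. It succeeds in the *explanatory* sense ($\mathbf{Ex}$) if it settles on one correct program. It succeeds with *vacillation number* $b$ ($\mathbf{Ex}_b$) if it eventually uses only correct programs, and at most $b$ of them. The value $b=*$ allows any finite number.

For positive data alone, Case [Cas99] proved that each additional final hypothesis increases learning power. For informant, Aschenbach, Kötzing and Seidel [AKS18] show
$$[\mathbf{InfEx}]=[\mathbf{InfEx}_2]=\dots=[\mathbf{InfEx}_*].$$
They also compare ten restrictions on the learner's behavior. The only one that does not survive delaying the hypotheses is *consistency*, which requires every hypothesis to agree with the data seen so far. We ask for which restrictions the collapse still holds.

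*Example.* Suppose a consistent learner has been alternating between programs $p$ and $q$, and we want to replace them by one program. The usual choice enumerates $W_p\cup W_q$ and is abandoned when one of the two programs enumerates a negative datum. If $(x,0)$ arrives and the learner answers $p$, we know that $x\notin W_p$. But $q$ may enumerate $x$ much later, in which case our hypothesis was inconsistent. The intersection has the same problem with positive data. We will see that no other way of merging the programs works in general.

### 1.1. Our Contributions

We prove
$$[\mathbf{InfConsEx}]\subsetneq[\mathbf{InfConsEx}_2]\subsetneq\dots\subsetneq[\mathbf{InfConsEx}_*]\subsetneq[\mathbf{InfEx}].$$
Our main result, Theorem 6.1, covers all sets of restrictions. The hierarchy is strict at every level if consistency is combined with one of
$$\varnothing,\quad\{\mathbf{NU}\},\quad\{\mathbf{Caut}\},\quad\{\mathbf{Caut},\mathbf{NU}\},\quad\{\mathbf{Caut},\mathbf{Mon}\},\quad\{\mathbf{Caut},\mathbf{Mon},\mathbf{NU}\}.$$
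Here $\mathbf{NU}$, $\mathbf{Caut}$ and $\mathbf{Mon}$ stand for non-U-shaped, cautious and monotonic learning. For every other set of restrictions the hierarchy collapses to its first level. Thus consistency creates the hierarchy, adding monotonicity removes it, and adding cautiousness as well brings it back.

The separations in Theorem 6.1 use recursive languages and total set-driven learners. Indexable families could not separate the levels of $[\mathbf{InfConsEx}_b]$, because they are consistently learnable by enumeration.

The main normal form of [AKS18] does survive consistency: one can still assume explanatory learners to be conservative and strongly decisive. Together with one further separation, this gives the map in Figure 1.

```
 Caut_* ---> T_* <--- NU_*
   ^          ^        ^
   :          :        :
 Caut_2 ---> T_2 <--- NU_2
   ^                   ^
   |                   |
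 Caut_1 ------------> NU_1 = T_1 = Conv_b = Dec_b
   ^                   ^         = SDec_b = SNU_b = WMon_b
   |                   |
 SMon_b ------------> Mon_b
```

*Figure 1. The node $\delta_b$ stands for $[\mathbf{InfCons}\delta\mathbf{Ex}_b]$, and $\mathbf T$ means no further restriction. Nodes with subscript $b$ do not depend on $b$. An inclusion between different nodes holds exactly when there is a directed path.*

### 1.2. More Connections to Prior Research

The collapse of vacillation for complete data originates in function learning [BP73, CS83]. Maps of restrictions were developed for text in [KP16] and for informant in [AKS18]. Mohrin [Moh22] treats behaviorally correct learning from informant, where consistency can be obtained by patching each hypothesis with the data. Patching may produce infinitely many programs, so it is unavailable here. To our knowledge, consistent vacillatory learning of r.e. languages from informant has not been studied.

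For text, forbidding U-shapes collapses Case's hierarchy [CCJS05]. Our hierarchy stays infinite under this restriction. Consistent explanatory text learners can be made decisive [CJKS06], which is the closest precedent for Section 3.

Several of our tools are established ones. Locking sequences are due to [BB75]. Testing membership by a consistent learner's reaction to one datum is used, for example, in [AKS18, Proposition 3.3]. Hypothesis spaces with a decidable consistency test are familiar from function learning, see [ZZ08]. Proposition 5.2 adapts Case's idea of letting $b+1$ programs fall behind one another temporarily.

### 1.3. Outline

Section 2 fixes notation and Section 3 gives normal forms for consistent learners. Section 4 contains the collapses and Section 5 the separations. Section 6 combines them.

## 2. Informant Learning

We follow [AKS18]. Let $W_p$ be the r.e. set with index $p$, and $W_p^t$ the finite part enumerated within $t$ steps. Indices for effectively described sets are obtained by s-m-n without further mention.

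For a sequence $\sigma$ over $\mathbb N\times\{0,1\}$, the sets $\mathrm{pos}(\sigma)$ and $\mathrm{neg}(\sigma)$ contain the numbers labeled $1$ and $0$. We call $\sigma$ and a set $A$ *consistent* with each other if $\mathrm{pos}(\sigma)\subseteq A$ and $\mathrm{neg}(\sigma)\cap A=\varnothing$. Juxtaposition denotes concatenation, $\sqsubseteq$ the prefix relation, and $\sigma[t]$ the prefix of length $t$.

An *informant* for $L$ is an infinite sequence $I$ with $\mathrm{pos}(I)=L$ and $\mathrm{neg}(I)=\mathbb N\setminus L$. The *canonical* informant lists $0,1,2,\dots$ in this order, and $L[t]$ is its prefix of length $t$.

A *learner* $M$ is a partial computable map from finite sequences to indices. It is *set-driven* if $M(\sigma)$ depends only on $\mathrm{pos}(\sigma)$ and $\mathrm{neg}(\sigma)$.

**Definition 2.1.** Let $I$ be an informant for $L$, and let all $h_t=M(I[t])$ be defined. For $b\in\mathbb N_{>0}\cup\{*\}$, we say that $M$ *$\mathbf{Ex}_b$-learns* $L$ from $I$ if almost all $h_t$ lie in one set of at most $b$ indices for $L$. For $b=*$ this set need only be finite. We write $\mathbf{Ex}$ for $\mathbf{Ex}_1$.

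The *learning restrictions* require the following for all $r\le s\le t$.

| Restriction | Requirement |
|---|---|
| $\mathbf{Cons}$ | $W_{h_t}$ is consistent with $I[t]$ |
| $\mathbf{Conv}$ | if $W_{h_s}$ is consistent with $I[t]$, then $h_s=h_t$ |
| $\mathbf{WMon}$ | if $W_{h_s}$ is consistent with $I[t]$, then $W_{h_s}\subseteq W_{h_t}$ |
| $\mathbf{Mon}$ | $W_{h_s}\cap L\subseteq W_{h_t}$ |
| $\mathbf{SMon}$ | $W_{h_s}\subseteq W_{h_t}$ |
| $\mathbf{Caut}$ | $W_{h_t}$ is not a proper subset of $W_{h_s}$ |
| $\mathbf{Dec}$ | if $W_{h_r}=W_{h_t}$, then $W_{h_r}=W_{h_s}$ |
| $\mathbf{SDec}$ | if $W_{h_r}=W_{h_t}$, then $h_r=h_s$ |
| $\mathbf{NU}$ | if $W_{h_r}=W_{h_t}=L$, then $W_{h_s}=L$ |
| $\mathbf{SNU}$ | if $W_{h_r}=W_{h_t}=L$, then $h_r=h_s$ |

For a set $\delta$ of restrictions, $[\mathbf{Inf}\delta\mathbf{Ex}_b]$ consists of the collections $\mathcal L$ for which one learner obeys $\delta$ and $\mathbf{Ex}_b$-learns the target on every informant for every $L\in\mathcal L$. We write $\mathbf{Inf}_{\mathrm{can}}$ if this is required only on canonical informants.

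The following implications are immediate:

- $\mathbf{Conv}$ implies $\mathbf{SNU}$ and $\mathbf{WMon}$.
- $\mathbf{SDec}$ implies $\mathbf{Dec}$ and $\mathbf{SNU}$, each of which implies $\mathbf{NU}$.
- $\mathbf{SMon}$ implies $\mathbf{Caut}$, $\mathbf{Dec}$ and $\mathbf{Mon}$.

Every finite $\sigma$ consistent with $L$ begins an informant for $L$. So if $M$ consistently learns $L$, then $M(\sigma)$ is defined and $W_{M(\sigma)}$ is consistent with $\sigma$. We use this throughout.

An index that a consistent learner outputs infinitely often agrees with the entire informant and is therefore correct. Hence allowing anomalies in the final hypotheses changes none of the consistent criteria considered here.

## 3. Normal Forms for Consistent Learners

We begin by approximating a weak form of locking sequence.

**Lemma 3.1.** *Let $M$ consistently $\mathbf{Ex}$-learn $\mathcal L$. There is an algorithm that, for every informant $I$ for some $L\in\mathcal L$, computes from $I[t]$ a sequence $\sigma_t$ such that:*

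1. *$\sigma_t$ is consistent with $L$, and $\sigma_t\sqsubseteq\sigma_{t+1}$.*
2. *$W_{M(\sigma_t)}$ is consistent with $I[t]$.*
3. *The $\sigma_t$ converge to a finite $\sigma_*$ with $W_{M(\sigma_*)}=L$ and $M(\sigma_*\xi)=M(\sigma_*)$ for every datum $\xi$ of $I$.*

*Proof.* Let $\sigma_0$ be empty. If $M(\sigma_t\xi)=M(\sigma_t)$ for all $\xi$ in $I[t+1]$, put $\sigma_{t+1}=\sigma_t$. Otherwise take the first $\xi$ violating this and put $\sigma_{t+1}=\sigma_t\,\xi\,I[t+1]$.

Item 1 is clear, and item 2 follows from the consistency of $M$. If the second case occurred infinitely often, $\bigcup_t\sigma_t$ would be an informant for $L$ on which $M$ changes its mind infinitely often. Together with item 2, this gives item 3. ∎

For $\sigma$ with $M(\sigma)$ defined, let
$$P_\sigma=\{x\in W_{M(\sigma)}\mid M(\sigma(x,1))\!\downarrow\,=M(\sigma)\}.$$
If $\sigma$ is consistent with $L\in\mathcal L$ and $x\in L$, then $M(\sigma(x,1))$ is defined, and consistency gives
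$$x\in P_\sigma\iff M(\sigma(x,1))=M(\sigma).\tag{1}$$
In particular, $P_{\sigma_*}=L$.

### 3.1. Conservative and Strongly Decisive Learning

Equation (1) decides consistency with positive data. We now enlarge $P_\sigma$ so that negative data can be checked too.

**Proposition 3.2.** *We have $[\mathbf{InfConsEx}]=[\mathbf{InfConsConvSDecEx}]$.*

*Proof.* Let $M$ consistently $\mathbf{Ex}$-learn $\mathcal L$. Given $\sigma$ with $M(\sigma)=e$, let $s_i(x)$ be the running time of $M(\sigma(x,i))$ if this computation halts with a value other than $e$. Otherwise let $s_i(x)=\infty$. The set
$$V_\sigma=P_\sigma\cup\{x\mid s_0(x)<s_1(x)\}$$
is r.e. uniformly in $\sigma$.

Suppose $\sigma(x,i)$ is consistent with some $L\in\mathcal L$. We can then decide whether $x\in V_\sigma$ by first computing $M(\sigma(x,i))$.

- Suppose the value is $e$. If $i=1$, then $x\in P_\sigma$. If $i=0$, then $x\notin W_e$ and $s_0(x)=\infty$, so $x\notin V_\sigma$.
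- Otherwise $s_i(x)$ is finite, so we can decide whether $s_0(x)<s_1(x)$. If so, $x\in V_\sigma$. If not, $s_1(x)$ is finite, so $x\notin P_\sigma$ and hence $x\notin V_\sigma$.

The first case also shows that $V_{\sigma_*}=L$.

At time $t=0$, and whenever its previous hypothesis is inconsistent with $I[t]$, the new learner conjectures
$$(V_{\sigma_t}\cup\mathrm{pos}(I[t]))\setminus\mathrm{neg}(I[t]).$$
At all other times it keeps its index. By the decision procedure above, this learner is computable, and it is consistent and conservative. Once $\sigma_t=\sigma_*$, it changes its mind at most once. So it converges, and by consistency the limit is correct.

Finally, let $r\le s\le t$ and suppose its hypotheses at times $r$ and $t$ denote the same set. This set is consistent with $I[s]$, so by conservativeness the indices at times $r$ and $s$ agree. ∎

### 3.2. Monotonic Learning

**Proposition 3.3.** *We have $[\mathbf{InfConsMonEx}]=[\mathbf{InfConsMonNUEx}]$.*

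*Proof.* Let $M$ be consistent and monotonic. Use the notation of Lemma 3.1 and put $U_t=W_{M(\sigma_t)}$. The sets $U_t\cap L$ increase with $t$. The new learner conjectures $A_0=\varnothing$ and
$$A_{t+1}=\begin{cases}(A_t\cap U_{t+1})\cup P_{\sigma_{t+1}}\cup\mathrm{pos}(I[t+1]),&\text{if }\mathrm{pos}(I[t+1])\not\subseteq A_t;\\ A_t\cap U_{t+1},&\text{else if }\sigma_{t+1}\ne\sigma_t;\\ A_t,\text{ with the same index},&\text{otherwise.}\end{cases}$$
By induction, $\mathrm{pos}(I[t])\subseteq A_t\subseteq U_t$. Hence the learner is consistent.

Intersecting $A_t$ with $U_{t+1}$ removes no element of $L$, so the learner is monotonic. For the same reason, (1) lets us decide inductively whether a given $x\in L$ lies in $A_t$. Thus the case distinction is effective.

If $A_t=L$, then $A_{t+1}=L$, which excludes U-shapes. After $\sigma_t$ has converged, the second case no longer occurs. The first then occurs at most once, since it produces $L$. So the learner converges. ∎

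## 4. Collapsing the Vacillatory Hierarchy

An $\mathbf{Ex}_*$-learner obeying $\mathbf{SNU}$ cannot change its index once all its hypotheses are correct. So the hierarchy collapses whenever $\delta$ contains $\mathbf{Conv}$, $\mathbf{SDec}$ or $\mathbf{SNU}$. In the next two proofs we assume that it contains none of these. The remaining restrictions depend only on the sets conjectured.

**Proposition 4.1.** *If $\mathbf{Cons}\notin\delta$, then $[\mathbf{Inf}\delta\mathbf{Ex}_*]=[\mathbf{Inf}\delta\mathbf{Ex}]$.*

*Proof.* For $\delta\subseteq\{\mathbf{WMon}\}$, use $[\mathbf{InfEx}_*]=[\mathbf{InfEx}]=[\mathbf{InfWMonEx}]$ from [AKS18, Proposition 6.4 and Theorem 4.6].

Otherwise $\delta$ implies $\mathbf{Caut}$, $\mathbf{Mon}$ or $\mathbf{NU}$. In each case, a successful learner that has conjectured the target $L$ never conjectures a proper subset of $L$ afterwards.

Let $(h_t)$ be the hypotheses of a $\delta\mathbf{Ex}_*$-learner on an informant $I$ for $L$. Put $h'_0=h_0$. At time $t>0$, *update* by setting $h'_t=h_t$ if
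$$h_t\notin\{h_0,\dots,h_{t-1}\}\quad\text{or}\quad W^t_{h'_{t-1}}\cap\mathrm{neg}(I[t])\ne\varnothing.$$
Otherwise put $h'_t=h'_{t-1}$. Count time $0$ as an update.

Eventually every $h_t$ is correct and has occurred before, and from then on there is at most one update. Let $s$ be the time of the last update. Then $W_{h_s}\subseteq L$. The first correct hypothesis caused an update, so it occurred no later than $s$. Hence $W_{h_s}=L$.

We have $h'_t=h_{f(t)}$ for a nondecreasing $f$ with $f(t)\le t$. Inspection of Definition 2.1 shows that this preserves all restrictions in $\delta$. ∎

**Proposition 4.2.** *Let $\mathbf{Cons}\in\delta$. We have $[\mathbf{Inf}\delta\mathbf{Ex}_*]=[\mathbf{Inf}\delta\mathbf{Ex}]$ in each of these cases:*

1. *$\delta$ contains $\mathbf{Dec}$, $\mathbf{SMon}$ or $\mathbf{WMon}$.*
2. *$\delta$ is $\{\mathbf{Cons},\mathbf{Mon}\}$ or $\{\mathbf{Cons},\mathbf{Mon},\mathbf{NU}\}$.*

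*Proof.* Let $(h_t)$ be the hypotheses of a $\delta\mathbf{Ex}_*$-learner on an informant $I$ for $L$. Say that $p$ and $q$ *alternate* by time $t$ if $p,q,p,q$ is a subsequence of $h_0,\dots,h_t$. Let $D_t$ be the class of $h_t$ in the equivalence relation generated by these pairs. Only finitely many indices occur, and any two that occur infinitely often alternate. Hence $D_t$ is eventually constant.

(1) Alternating indices denote the same set. This is clear for $\mathbf{Dec}$, and therefore for $\mathbf{SMon}$. For $\mathbf{WMon}$, let $p,q,p$ occur at times $r<s<t$. Then $W_p$ is consistent with $I[t]$, hence with $I[s]$, and so $W_p\subseteq W_q$. The pattern $q,p,q$ gives the converse. Thus outputting $\min D_t$ leaves every conjectured set unchanged, and it converges.

(2) By monotonicity, all $p\in D_t$ have the same set $W_p\cap L$. Conjecture $A_t=\bigcap_{p\in D_t}W_p$, using an index that depends only on $D_t$. We have
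$$W_{h_t}\cap L\subseteq A_t\subseteq W_{h_t},$$
so this is a consistent and monotonic $\mathbf{Ex}$-learner. Proposition 3.3 provides $\mathbf{NU}$ in addition. ∎

## 5. Separating Consistent Vacillatory Learners

Let $(N_n)_{n\in\mathbb N}$ be an effective list of all learners, and let $c$ range over codes of pairs $(n,b)$ with $b\ge1$. In each proof we build a collection $\mathcal L_c$ defeating $N=N_n$, and a learner $M_c$ for it. The next lemma combines these learners.

**Lemma 5.1.** *Let $\mathbf{Cons}\in\delta\subseteq\{\mathbf{Cons},\mathbf{Caut},\mathbf{Mon},\mathbf{NU}\}$. Suppose the languages in $\mathcal L_c$ have minimum $c$, and are infinite if $\mathbf{NU}\in\delta$. Suppose $M_c$ is total, set-driven and computable uniformly in $c$, and $\delta\mathbf{Ex}_{k(c)}$-learns $\mathcal L_c$. Then a single total set-driven learner $\delta\mathbf{Ex}_{k(c)}$-learns $\mathcal L_c$ for every $c$.*

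*Proof.* On $\tau$, output $M_c(\tau)$ if $c=\min\mathrm{pos}(\tau)$ exists and all smaller numbers lie in $\mathrm{neg}(\tau)$. Otherwise conjecture $\mathrm{pos}(\tau)$. On an informant for a target, the second case occurs only during a finite initial period. Its hypotheses are finite, consistent and contained in all later hypotheses. They therefore violate no restriction in $\delta$. ∎

Each construction is a computation proceeding in *rounds*, the first of which begins at time $0$. A round begins by choosing *fresh* numbers. These are distinct, and larger than both the current time and all numbers mentioned earlier.

The *current round* for a finite sequence $\tau$ is the last round begun by time $\max(\{0\}\cup\mathrm{pos}(\tau)\cup\mathrm{neg}(\tau))$. It is computable from $\tau$ and does not decrease as $\tau$ grows. Moreover:

> **(F)** Every number in $\tau$ is smaller than all fresh numbers of rounds after the current one.

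### 5.1. The Hierarchy

**Proposition 5.2.** *For every $b\in\mathbb N_{>0}$ there is a collection of recursive languages in*
$$[\mathbf{InfCautConsNUEx}_{b+1}]\setminus[\mathbf{Inf}_{\mathrm{can}}\mathbf{ConsEx}_b].$$

*Proof.* We write prefixes of canonical informants as bit strings. We enumerate sets $E_0,\dots,E_b$, with indices $e_0,\dots,e_b$ computable from $c$. Initially $\sigma=0^c1$, and each $E_j$ contains just $c$. At the beginning of each round, all $E_j$ equal $F=\mathrm{pos}(\sigma)$. A round runs as follows.

1. Choose a fresh $m$, and pad $\sigma$ with zeros to a string $\rho_0$ of length $m$. For $1\le j\le b$, let $B_j=[m+(j-1)b,\,m+jb)$. For $0\le j\le b$, let $z_j=m+b^2+j$ and enumerate $z_j$ into $E_j$.
2. For $j=0,\dots,b-1$ in turn, compute $N(\rho_j0^k)$ for $k=0,\dots,b$.
   - If these values are pairwise different, close the round with $\rho=\rho_j0^{(b-j)b}$.
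   - Otherwise choose $k<l\le b$ with $N(\rho_j0^k)=N(\rho_j0^l)$, and call this value $p_j$. Put $x_{j+1}=|\rho_j|+k\in B_{j+1}$ and $\rho_{j+1}=\rho_j0^k10^{b-k-1}$. Enumerate $\mathrm{pos}(\rho_{j+1})$ into $E_{j+1}$.
3. Compute $p_b=N(\rho_b)$. If $p_0,\dots,p_b$ are pairwise different, close the round with $\rho=\rho_b$. Otherwise stop forever.

To *close* the round with $\rho$, set $\sigma=\rho1^{b+1}$, enumerate $\mathrm{pos}(\sigma)$ into every $E_j$, and begin the next round. Everything enumerated during the round lies in the new $\mathrm{pos}(\sigma)$.

If all rounds close, all $E_j$ equal one infinite recursive language $L$, and we put $\mathcal L_c=\{L\}$. Otherwise consider the last round and let $Y=\{y\mid y>z_b\}$. Then $\mathcal L_c$ consists of the languages
$$T_j=\mathrm{pos}(\rho_j)\cup Y$$
for those $j$ for which $\rho_j$ gets defined. For these $j$ we have $E_j=\mathrm{pos}(\rho_j)\cup\{z_j\}$, and for the others $E_j=F\cup\{z_j\}$.

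*$N$ fails.* Suppose $N$ is defined and consistent on the canonical informants for $\mathcal L_c$, and that some round never closes. Every string submitted to $N$ in that round begins the canonical informant of some $T_j$. So all computations halt, and step 3 finds $p_i=p_j$ with $i<j$.

The index $p_i$ is output on a string $\rho_i0^l$ labeling $x_{i+1}$ negatively. The index $p_j$ is output on an extension of $\rho_j$, which labels $x_{i+1}$ positively. This contradicts consistency.

Hence all rounds close. In each of them, $N$ outputs $b+1$ different indices on prefixes of $\rho$ of length at least $m$. So $N$ does not $\mathbf{Ex}_b$-learn $L$ from its canonical informant.

*The learner $M_c$.* On input $\tau$, take $F$, $B_j$, $z_j$ and $Y=\{y\mid y>z_b\}$ from the current round.

- If $\mathrm{pos}(\tau)\cap Y\neq\varnothing$ or some $z_j\in\mathrm{neg}(\tau)$, conjecture $F\cup Y\cup\mathrm{pos}(\tau)$. Use an index determined by the finite complement of this set.
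- Otherwise output $e_j$, where $j$ is largest with $\mathrm{pos}(\tau)\cap B_j\ne\varnothing$, or $j=0$ if there is none.

Let $\tau$ be consistent with a target in $\mathcal L_c$. If the current round eventually closes, then the target and all $E_j$ agree with the next round's $\rho_0$. By (F), the second rule applies and its hypothesis is consistent. This settles the case $\mathcal L_c=\{L\}$.

Now let the target be $T_i$, and let the current round be the last. The first rule gives a subset of $T_i$ containing $\mathrm{pos}(\tau)$. Under the second rule we have $j\le i$,
$$\mathrm{pos}(\tau)\subseteq\mathrm{pos}(\rho_j)\subseteq T_i\quad\text{and}\quad z_j\notin\mathrm{neg}(\tau).$$
Both rules are therefore consistent.

On an informant for $T_i$, the learner first conjectures some of the $E_j$. These are finite and, because of the $z_j$, pairwise incomparable. It then switches permanently to the first rule, and conjectures an increasing chain of infinite sets that reaches $T_i$. Thus it is cautious and non-U-shaped, and it converges.

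By Lemma 5.1, the union of the $\mathcal L_c$ with the given $b$ is as required. ∎

### 5.2. Cautious and Monotonic Learning

Proposition 4.2 merges monotonic hypotheses by intersecting them. The next construction forces a learner with too few indices to shrink its hypothesis in a similar way, which violates cautiousness.

**Proposition 5.3.** *For every $b\in\mathbb N_{>0}$ there is a collection of recursive languages in*
$$[\mathbf{InfCautConsMonNUEx}_{b+1}]\setminus[\mathbf{InfCautConsEx}_b].$$

*Proof.* Fresh numbers are *withheld* when chosen and may later be *released*. The *present set* consists of all numbers $\ge c$ that are not currently withheld. Let $G$ be its limit. By freshness it is decidable whether a number is ever chosen, so $G$ is r.e. uniformly in $c$.

Rounds are grouped into *phases*. Each phase starts with a sequence $\sigma$ that is consistent with $G$ and labels all numbers $\le c$ and all numbers chosen so far. Initially $\sigma=(0,0)\cdots(c-1,0)(c,1)$. When the first round of a phase begins, we also choose a fresh $w$ and put $\rho=\sigma(w,0)$.

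In each round, choose fresh $y_0,\dots,y_b,z_0,\dots,z_b$. Let $\tau_i$ be $\rho$ followed by $(y_j,0)$ and $(z_j,0)$ for all $j\ne i$. Compute $N(\tau_0),\dots,N(\tau_b)$.

- If the values are pairwise different, select an $N(\tau_i)$ that was not selected in any of the preceding $b$ rounds of this phase. Release $z_i$. Replace $\rho$ by $\tau_i$ followed by the labels, according to the present set, of all numbers up to the largest one chosen. Begin the next round.
- Otherwise the round is a *collision*. Release $w$ and let $G'$ be the present set. Compute $N$ on all prefixes of $\sigma$. Search for a $t$ above all chosen numbers such that $N(\sigma\,G'[t])$ differs from all these values. If one is found, begin a new phase with $\sigma\,G'[t]$.

Labels in $\sigma$ are never invalidated, and in $\rho$ only that of $w$ can be. If there is a last round, use its numbers and the $w$ of its phase to define
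$$C=G\setminus\{w\},\qquad T_i=C\cup\{y_i\}.$$
Then $\tau_i$ is consistent with $T_i$. There are four outcomes.

| Outcome | $\mathcal L_c$ |
|---|---|
| (a) Some $N(\tau_i)$ diverges. | $\{T_0,\dots,T_b\}$ |
| (b) Some phase has infinitely many rounds. | $\{G\}$ |
| (c) Some collision is not followed by a new phase. | $\{G,T_0,\dots,T_b\}$ |
| (d) There are infinitely many phases. | $\{G\}$ |

In (a) and (c), all these languages are cofinite. In (b) and (d), the construction produces a computable informant for $G$, and infinitely many numbers are released. So all targets are infinite and recursive.

*$N$ fails.* In (a), it is undefined on data for a target. In (b), the sequences $\rho$ form an informant for $G$, and any $b+1$ consecutive rounds of the last phase contribute different hypotheses. In (d), the sequences $\sigma$ form an informant for $G$ on which $N$ outputs infinitely many indices.

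In (c), suppose $N$ consistently $\mathbf{Ex}_b$-learns $\mathcal L_c$. Here $G'=G$. Since the search fails, $N$ outputs an index for $G$ on some prefix of $\sigma$. Let $h=N(\tau_i)=N(\tau_j)$ with $i\ne j$. Every number outside $C$ is labeled negatively in $\tau_i$ or in $\tau_j$. Hence
$$W_h\subseteq C\subsetneq G.$$
As $\sigma\sqsubseteq\tau_i$, the learner $N$ is not cautious on $T_i$.

*The learner $M_c$.* For a phase with number $w$ and for $i\le b$, let $E_{w,i}$ be $G\setminus\{w\}$, together with the $z_i$ of the phase's collision round if there is one. These sets are uniformly r.e.

On input $\tau$, take $w,y_i,z_i$ from the current round and its phase. Apply the first applicable rule, with the least suitable $i$. Each listed set is given a fixed index computed from its description.

1. If some $y_i\in\mathrm{pos}(\tau)$, conjecture $(G\setminus\{w\})\cup\{y_i\}$.
2. If $w\notin\mathrm{neg}(\tau)$, conjecture $G$.
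3. If some $z_i\notin\mathrm{neg}(\tau)$, conjecture $E_{w,i}$.
4. If some $y_i\notin\mathrm{neg}(\tau)$, conjecture $(G\setminus\{w\})\cup\{y_i\}$.

If no rule applies, output $0$.

Let the target be $G$. If the current phase's $w$ is ever released, rule 2 applies. Otherwise we are in the last phase of outcome (b). There every round releases some $z_i$, so rule 2 or 3 applies, and all $E_{w,i}$ equal $G$. Hence all hypotheses are correct, and at most $b+1$ indices are used in the limit.

Now let the target be $T_k$. From here on, $w,y_i,z_i$ refer to the last round.

- If the current round lies in an earlier phase, rule 2 applies, and by (F) none of $w,y_i,z_i$ occurs in $\tau$.
- If it is an earlier round of the last phase, rule 2 or 3 applies, and no $y_i$ or $z_i$ occurs in $\tau$.
- If it is the last round, some rule applies because $y_k\notin\mathrm{neg}(\tau)$.

In each case the hypothesis is $C$ together with at most one further number. That number is not in $\mathrm{neg}(\tau)$, and it is $y_k$ if $y_k\in\mathrm{pos}(\tau)$. This proves consistency.

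Rules 2 and 3 give $C$ in outcome (a), and $C\cup\{w\}$ or $C\cup\{z_i\}$ in outcome (c). They are never used again after rule 1 or 4 has been used. Distinct one-point extensions of $C$ are incomparable, so the learner is cautious.

Finally, $T_k$ is eventually conjectured, and once conjectured it is kept. All earlier hypotheses meet $T_k$ exactly in $C$. This gives convergence, $\mathbf{Mon}$ and $\mathbf{NU}$. Lemma 5.1 completes the proof. ∎

### 5.3. U-Shapes Are Necessary

By Proposition 3.2, consistent learners with one final hypothesis can avoid U-shapes. With two final hypotheses this fails, even for cautious learners.

**Proposition 5.4.** *There is a collection of recursive languages in*
$$[\mathbf{InfCautConsEx}_2]\setminus[\mathbf{InfConsNUEx}_*].$$

*Proof.* We enumerate $E_0,E_1$ with indices $e_0,e_1$, and maintain a sequence $\sigma$, initially $(0,0)\cdots(c-1,0)(c,1)$. At the beginning of each round, both sets equal $F=\mathrm{pos}(\sigma)$. Put
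$$\Pi(\tau)=\{(N(\tau[r]),N(\tau[s]))\mid r<s\le|\tau|\}.$$
A proper extension $\tau$ of $\sigma$ is *novel* if $\Pi(\tau)\ne\Pi(\sigma)$. Testing this diverges if $N$ does so on a prefix of $\tau$. If $\tau$ is not novel, then
$$(N(\sigma[r]),N(\tau))\in\Pi(\sigma)\quad\text{for all }r\le|\sigma|.\tag{2}$$

A round chooses fresh $x,u,z,y$ and runs as follows.

1. Let $\tau_0=\sigma(x,0)$. If it is novel, close with $(\tau_0,\{u,z\})$.
2. Enumerate $u$ into $E_0$ and $x$ into $E_1$. Let $\tau_1=\sigma(x,1)(z,0)$. If it is novel, close with $(\tau_1,\{x,u\})$. Otherwise let $h=N(\tau_1)$ and wait for some $v\in W_h\setminus(F\cup\{x,z\})$. If $v\ne u$, close with $(\sigma,\{x,u,z\})$.
3. Enumerate $z$ into $E_0$ and $u$ into $E_1$. Wait for some $v\in W_h\setminus(F\cup\{x,u,z\})$, and close with $(\sigma,\{x,u,z\})$.

To *close* with $(\tau,X)$, enumerate $X$ into both sets. Replace $\sigma$ by $\tau\,(F\cup X)[t]$, where $t$ exceeds all numbers mentioned so far, including $v$. Then begin the next round.

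If all rounds close, $E_0=E_1$ is a recursive language $L$, and we put $\mathcal L_c=\{L\}$. If a round stays in step 1, put $\mathcal L_c=\{F\cup\{y\}\}$. If it stays in step 2 or 3, put $\mathcal L_c=\{F\cup\{y\},E_1\}$.

*$N$ fails.* Suppose $N$ consistently $\mathbf{Ex}_*$-learns $\mathcal L_c$. It suffices to find a wrong hypothesis following a correct one, since $N$ must later become correct again.

If all rounds close, the sequences $\sigma$ form an informant for $L$, on which $N$ outputs finitely many indices. So only finitely many rounds close by novelty. In a sufficiently late round, $N$ has already been correct on a prefix of $\sigma$, and the round closes by finding $v\in W_h\setminus L$. By (2), the wrong hypothesis $h$ follows a correct one.

Otherwise consider the last round. The sequence $\tau_0$ is consistent with $F\cup\{y\}$, and $\tau_1$, if reached, is consistent with $E_1$. So the novelty tests halt, and the round waits forever in step 2 or 3.

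By consistency, $W_h$ contains $F\cup\{x\}$ and omits $z$. In either step it follows that $W_h=E_1$. On the other hand, $x\notin W_{N(\tau_0)}$. By (2) for $\tau_1$, the index $h$ is output on a prefix of $\sigma$. By (2) for $\tau_0$, we get $(h,N(\tau_0))\in\Pi(\sigma)$. This gives a U-shape on $E_1$.

*The learner $M_c$.* Take $F,x,u,z,y$ from the current round. Say that $\tau$ *deviates* if
$$y\in\mathrm{pos}(\tau),\quad\text{or}\quad u\in\mathrm{neg}(\tau),\quad\text{or}\quad\{x,z\}\subseteq\mathrm{neg}(\tau).$$
If $\tau$ deviates and is consistent with $F\cup\{y\}$, output a canonical index for this set. Otherwise output $e_0$ if $x\in\mathrm{neg}(\tau)$, and $e_1$ if not.

Let $\tau$ be consistent with a target. If the current round closes, the three possible values of $X$ show that $\tau$ does not deviate. By (F), both $E_0$ and $E_1$ are then consistent with $\tau$. This settles the case $\mathcal L_c=\{L\}$.

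Suppose the current round is the last. For the target $E_1$, we have $x\notin\mathrm{neg}(\tau)$. So the output is consistent, and it is $e_1$ once $(x,1)$ has appeared.

For the target $F\cup\{y\}$, the output is correct from the first deviation on. Before that, $\mathrm{pos}(\tau)\subseteq F$ and $u\notin\mathrm{neg}(\tau)$. The set $E_0\subseteq F\cup\{u,z\}$ is used only if $z\notin\mathrm{neg}(\tau)$, and $E_1\subseteq F\cup\{x,u\}$ only if $x\notin\mathrm{neg}(\tau)$. So the learner is consistent and converges.

If the last round stays in step 1, the hypotheses denote first $F$ and then $F\cup\{y\}$. Otherwise $E_0$, $E_1$ and $F\cup\{y\}$ are pairwise incomparable. Hence $M_c$ is cautious, and Lemma 5.1 applies. ∎

## 6. Completing the Picture of Vacillatory Learning

**Theorem 6.1.** *Let $\delta$ be any set of restrictions from Definition 2.1. Suppose that*
$$\mathbf{Cons}\in\delta\subseteq\{\mathbf{Cons},\mathbf{Caut},\mathbf{Mon},\mathbf{NU}\}\quad\text{and}\quad(\mathbf{Mon}\in\delta\Rightarrow\mathbf{Caut}\in\delta).$$
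*Then*
$$[\mathbf{Inf}\delta\mathbf{Ex}_1]\subsetneq[\mathbf{Inf}\delta\mathbf{Ex}_2]\subsetneq\dots\subsetneq\bigcup_{b\in\mathbb N_{>0}}[\mathbf{Inf}\delta\mathbf{Ex}_b]\subsetneq[\mathbf{Inf}\delta\mathbf{Ex}_*].$$
*For every other $\delta$ we have $[\mathbf{Inf}\delta\mathbf{Ex}]=[\mathbf{Inf}\delta\mathbf{Ex}_*]$.*

*Proof.* Section 4 covers all $\delta$ violating the condition. If the condition holds, consecutive levels are separated by Proposition 5.2 when $\mathbf{Mon}\notin\delta$, and by Proposition 5.3 otherwise. For the last separation, take the union of the respective $\mathcal L_c$ over all $n$ and $b$. It lies on no finite level, and by Lemma 5.1 it lies in $[\mathbf{Inf}\delta\mathbf{Ex}_*]$. ∎

For a single restriction $\delta$, or $\delta=\mathbf T$, abbreviate $[\mathbf{InfCons}\delta\mathbf{Ex}_b]$ by $\delta_b$.

**Theorem 6.2.** *The equalities and inclusions between the classes $\delta_b$ are exactly those given by Figure 1.*

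*Proof.* The equalities follow from Proposition 3.2 and Theorem 6.1. The arrows then follow from the definitions. We have four non-inclusions.

1. $\mathbf{Mon}_1\not\subseteq\mathbf{Caut}_*$. Conjecturing $\mathbb N\setminus\mathrm{neg}(\tau)$ learns the cofinite sets consistently and monotonically. They are not cautiously learnable even with infinitely many correct final hypotheses [AKS18, Proposition 4.4].
2. $\mathbf{Caut}_1\not\subseteq\mathbf{Mon}_1$. The languages $2X\cup(2(\mathbb N\setminus X)+1)$, with $X$ finite or $X=\mathbb N$, form an indexable antichain. Identification by enumeration learns it consistently and cautiously. It is not monotonically learnable [AKS18, Proposition 4.5].
3. $\mathbf{Caut}_{b+1}\cap\mathbf{NU}_{b+1}\not\subseteq\mathbf T_b$, by Proposition 5.2.
4. $\mathbf{Caut}_2\not\subseteq\mathbf{NU}_*$, by Proposition 5.4.

Consider an inclusion not given by a path. If its right side is $\mathbf{SMon}_b$ or $\mathbf{Mon}_b$, it contradicts 1 or 2. If its right side is $\mathbf{Caut}_b$, it contradicts 1 or 3. For $\mathbf{NU}_b$ it contradicts 3 or 4, and for $\mathbf T_b$ it contradicts 3. ∎

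We finish by locating the hierarchy between two known classes. As in [AKS18], writing $\mathbf{Cons}$ in front of $\mathbf{Inf}$ demands consistency on the informants of all languages.

**Proposition 6.3.** *We have $[\mathbf{ConsInfEx}_*]=[\mathbf{ConsInfEx}]$ and $[\mathbf{InfConsEx}_*]\subsetneq[\mathbf{InfEx}]$.*

*Proof.* We use the locking lemma [AKS18, Lemma 2.5]. If $M$ $\mathbf{Ex}_*$-learns $L$, there are a $\sigma$ consistent with $L$ and a finite set $D$ of indices for $L$ such that $M(\sigma\tau)\in D$ for all $\tau$ consistent with $L$.

If $M$ is consistent everywhere, it follows that
$$L=\{x\notin\mathrm{neg}(\sigma)\mid M(\sigma(x,1))\in D\}.$$
These sets are uniformly decidable as $\sigma$ ranges over the non-contradictory sequences and $D$ over the finite sets. After adding all finite languages to this family, identification by enumeration is an everywhere consistent $\mathbf{Ex}$-learner.

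The inclusion in the second claim follows from $[\mathbf{InfEx}_*]=[\mathbf{InfEx}]$. For strictness, let $K$ be the halting problem. The collection $\{2K\cup(2(K\cup\{x\})+1)\mid x\in\mathbb N\}$ lies in $[\mathbf{InfEx}]$ by [AKS18, Proposition 3.3 and Lemma 3.2], and the argument given there extends as follows. Suppose $M$ consistently $\mathbf{Ex}_*$-learns it, and take $\sigma,D$ for $L=2K\cup(2K+1)$. Whenever $2x+1\notin\mathrm{neg}(\sigma)$, the value $M(\sigma(2x+1,1))$ is defined, and it lies in $D$ exactly if $x\in K$. This would decide $K$. ∎

## 7. Further Research

Consistent learning depends on the order of presentation, so one can ask for the analogue of Theorem 6.1 on canonical informants. Proposition 5.2 and the alternation arguments of Proposition 4.2 apply there unchanged. Propositions 3.3 and 5.3 use data presented out of order. We leave open the canonical case of $\{\mathbf{Cons},\mathbf{Mon}\}$ combined with $\mathbf{NU}$, $\mathbf{Caut}$ or both.

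Our separating collections are built by diagonalization. It would be interesting to find collections arising in algebra or formal language theory for which consistent learning needs exactly $b>1$ final hypotheses.
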